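\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Sharp Constants for Estimating the Number of Defective Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A group test selects a subset of $n$ items and reports whether it contains a
defective one. Let $T(n,\alpha,\delta)$ be the least number of non-adaptive
tests from which a randomized algorithm can estimate the number of defective
items within a factor $\alpha$, with failure probability at most $\delta$. For
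constant $\alpha$ it is known that $T(n,\alpha,1/3)=\Theta(\log n)$.

We give a method for proving lower bounds that loses no constant factor. For
every fixed $\alpha>1$, if $\delta\to0$, however slowly, and
$\ln(1/\delta)\le n^{o(1)}$, then
$$T(n,\alpha,\delta)=(1+o(1))\,\frac{\ln n\,\ln(1/\delta)}{\cC(\alpha)}.$$
Here $\cC(\alpha)$ is the best Chernoff exponent of tests that choose their
items independently. Such tests are therefore asymptotically optimal among all
designs. We also find the leading constant in closed form when
$\alpha\to\infty$, and for every fixed $\alpha$ when only underestimates have
to be rare.

These results sharpen the lower bound of Bshouty~\cite{B23} and the subsequent
$\Omega(\log n)$ bound of Bshouty, Cheung, Harcos, Hatami and
Ostuni~\cite{BCHHO}.
\end{abstract}

\section{Introduction}
Consider a set $X$ of $n$ items with an unknown subset $I$ of defective ones. A
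{\it test} is a set $Q\subseteq X$. Its answer is $1$ when $Q$ meets $I$ and $0$
when it does not. Dorfman~\cite{D43} proposed such tests for screening blood
samples. They have since been used in molecular biology, communication and data
processing; see the survey~\cite{AJS}.

An algorithm is {\it non-adaptive} if it fixes all its tests before it sees any
answer. It {\it $\alpha$-estimates} $d=|I|$ if it returns an integer $D$ with
$d\le D\le\alpha d$. We write $T(n,\alpha,\delta)$ for the least number of tests
with which a non-adaptive randomized algorithm can do this, for every $I$, with
probability at least $1-\delta$.

For constant $\alpha$ and $\delta$, $O(\log n)$ tests suffice~\cite{DMb,B19}, and
repetition gives $O(\log n\log(1/\delta))$ for smaller $\delta$. Damaschke and
Sheikh Muhammad~\cite{DMa,DMb} proved the lower bound $\Omega(\log n)$ for tests
that choose their items independently. They conjectured that it holds for all
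tests, and they raised the problem of finding the optimal constant factors. For
arbitrary tests, Ron and Tsur~\cite{RT} and Bshouty~\cite{B19} obtained
$\Omega(\log n/\log\log n)$. Bshouty~\cite{B23} improved this to
$\Omega(\log n/(c\log^*n)^{\log^*n+1})$. The conjecture was then proved by
Bshouty and Harcos~\cite{BH} and, independently, by Cheung, Hatami and Ostuni.
Their joint paper~\cite{BCHHO} shows that
$T(n,\alpha,1/3)=\Theta(\log n/\log\alpha)$ for $\alpha=1+\Omega(1)$.

In this paper we determine the leading constant. Our main result,
Theorem~\ref{TH1}, states that for every fixed $\alpha>1$, as $\delta\to0$,
$$T(n,\alpha,\delta)=(1+o(1))\,\frac{\ln n\,\ln(1/\delta)}{\cC(\alpha)}.$$
The upper bound uses tests that choose their items independently, so no other
design saves even a constant fraction of the tests. The number $\cC(\alpha)$ is
the value of an optimization over test sizes alone, and it lies between two
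explicit integrals. For $\alpha=2$, numerical integration (not used in any
proof) gives about $0.099$ and $0.100$ for these integrals. Thus about
$10\ln n\ln(1/\delta)$ tests are necessary and sufficient for a $2$-estimate.

Two further results have closed forms, and both cover success probability $2/3$.
Theorem~\ref{TH2} treats every fixed $\alpha$ when underestimates have their own,
much smaller, error probability. Such a separate bound on underestimates is also
imposed in~\cite{DMa}. Theorem~\ref{TH3} treats $\alpha\to\infty$. For example,
it turns the bound of~\cite{BCHHO} into
$$T(n,\alpha,1/3)=\left(\frac23+o(1)\right)\frac{\ln n}{\ln\alpha}
\qquad(\alpha\to\infty,\ \alpha\le n^{o(1)}).$$
When $\alpha$ and $\delta$ are both fixed, we obtain an explicit lower bound on
$T$ (Corollary~\ref{cor}) but not the exact constant.

The next subsection describes the technique. Section~2 gives the definitions and
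the tools that we quote. Section~3 states the theorems and proves the lower
bounds. Section~4 proves the matching upper bounds.

\subsection{Old and New Techniques}

\subsubsection{Old Technique:}
A test of size $q$ has a predictable answer unless $d$ is close to $n/q$. The
proofs in~\cite{B19,B23} group the tests by size and find a range of $d$ that no
test serves. The proofs in~\cite{BH,BCHHO} choose $\log d$ at random and couple
two defective sets whose sizes differ by a factor of about $\alpha$. If there
are few tests, both sets usually receive the same answers. We also average over
$\log d$, as does~\cite{B26} for a different problem.

These arguments show that a typical scale is served by some test. For the
constant, we must also know how much many tests at one scale can reveal
together. This is easy for disjoint tests, whose answers are independent when
the items are defective independently. Overlapping tests are harder. For
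instance, a large and nearly useless test becomes informative when other tests
clear most of its items.

\subsubsection{New Technique:}
Let each item be defective with probability $1-e^{-\lambda}$ or with probability
$1-e^{-\mu}$, where $\lambda<\mu$. We show that a design cannot tell these cases
apart with an essentially better error exponent than disjoint tests of the same
sizes.

Give every item a clock, and let a test answer $1$ if one of its clocks rings by
time $1$. Clocks of rate $\lambda$ produce the first case. To produce the second,
a clock needs total rate $\mu$ only if it belongs to a test that remains
unanswered until the end. Each test therefore has a cheapest {\it plan} for its
clocks, which postpones the extra rate. An item that lies in several tests
follows the most demanding plan, but never runs faster than it could afford to
run for all the remaining time. Lemma~\ref{cap} shows that this cap hurts none of
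the tests. It follows that the R\'enyi divergences of orders in $(0,1)$ are
subadditive over the tests (Lemma~\ref{renyi}).

On its own, this inequality loses a factor $2$ in the exponent, because the
log-likelihood ratio could have two distant modes. We exclude this by building,
for each order, a distribution of the clocks under which the log-likelihood ratio
is concentrated, and then choosing the order that makes its mean zero
(Lemma~\ref{bounded}). That step needs each item to lie in boundedly many tests.
Lemma~\ref{general} reduces every design to this case by planting a few defective
items.

\section{Definitions and Notation}
Let $X=[n]$. A {\it design} is a list $\cQ=(Q_1,\ldots,Q_m)$ of tests. We discard
empty tests and put $q_i=|Q_i|$. A randomized algorithm {\it makes $m$ tests} if,
for every random seed, its design has at most $m$ tests. Its running time is not
restricted. Let $T^+(n,\alpha,\delta,\zeta)$ be defined like
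$T(n,\alpha,\delta)$, with the additional requirement that
$\Pr[D<|I|]\le\zeta$ for every $I$.

The random set $\bI_\lambda$ of {\it rate} $\lambda>0$ contains each item
independently with probability $1-e^{-\lambda}$. For a fixed design, $P_\lambda$
is the distribution of the answer vector on $\bI_\lambda$. Test $i$ answers $0$
with probability $e^{-x_i}$, where $x_i=\lambda q_i$. For $s\in[0,1]$ let
$$\Err(\lambda,\mu)=\sum_y\min\{P_\lambda(y),P_\mu(y)\},\qquad
H_s(\lambda,\mu)=\sum_yP_\lambda(y)^{1-s}P_\mu(y)^s.$$
Thus $\Err$ is the least possible sum of the two error probabilities in deciding
between $P_\lambda$ and $P_\mu$. We write $\Err_\cQ$ when the design must be
shown. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
H_{1/2}^2\le\Err\,(2-\Err).
\end{equation}
For a single test we use
$$\psi_s(a,b)=-\ln\left(e^{-(1-s)a-sb}+(1-e^{-a})^{1-s}(1-e^{-b})^s\right),
\qquad\psi_s(x)=\psi_s(x,\alpha x).$$
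The derivative of $\psi_s(a,b)$ at $s=0$ is the relative entropy
$$\kl(a,b)=(b-a)e^{-a}+(1-e^{-a})\ln\frac{1-e^{-a}}{1-e^{-b}}.$$

\subsubsection{The Constants:}
For a multiset $\cP$ of real numbers put
$\Psi^\cP_s(\theta)=\sum_{p\in\cP}\psi_s(e^{\theta+p})$. A {\it profile} is a
nonempty periodic multiset with finitely many points in a period. Its
{\it density} $\mathrm{den}(\cP)$ is the average number of points per unit
length. The points stand for logarithms of test sizes. Define
\begin{equation}\label{defC}
\cC(\alpha)=\sup_{\text{profiles }\cP}\ \frac1{\mathrm{den}(\cP)}\
\inf_{\theta\in\mathbb R}\ \max_{0\le s\le1}\Psi_s^\cP(\theta).
\end{equation}
The inner maximum is the Chernoff exponent~\cite{C52} of independent tests.
Next, define
\begin{equation}\label{defK}
\cK(\alpha)=\int_0^\infty\kl(x,\alpha x)\frac{dx}x
=\alpha-1-\sum_{k\ge1}\frac1k\ln\frac{\alpha(k+1)}{\alpha k+1}.
\end{equation}
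To get the series, expand the logarithm in $\kl$ and use
$\int_0^\infty(e^{-ax}-e^{-bx})\,dx/x=\ln(b/a)$.

Finally, for $w\ge1$ let
$F(w)=\sum_{j\ge1}(1-j/w)_+=\max_{k\ge1}\bigl(k-k(k+1)/(2w)\bigr)$, where
$y_+=\max\{y,0\}$. This function increases continuously from $F(1)=0$ to infinity.
Its inverse is
\begin{equation}\label{defW}
W(\kappa)=\min_{k\in\mathbb N,\ k>\kappa}\frac{k(k+1)}{2(k-\kappa)}.
\end{equation}
Comparing only the terms with $j\le w$ gives
\begin{equation}\label{growth}
F(w')-F(w)\ge(1-w/w')\,w/4\qquad(1\le w\le w').
\end{equation}

\begin{lemma}\label{facts}
Let $0<a\le b$ and $s\in[0,1]$.
\begin{enumerate}
\item[(i)] $0\le\psi_s(a,b)\le\min\{b,\,-(1-s)\ln(1-e^{-a})\}$.
\item[(ii)] $\psi_s(ta,tb)\le t\,\psi_s(a,b)$ for $t\ge1$.
\item[(iii)] If $\alpha$ is large enough, $s=1/\sqrt{\ln\alpha}$ and
$\alpha^{s-1}\le x\le1$, then $\psi_s(x)\ge\ln(1/x)-\sqrt{\ln\alpha}-1$.
\end{enumerate}
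\end{lemma}
\begin{proof}
Put $u=e^{-a}$, $v=e^{-b}$, $g=u^{1-s}v^s$ and $k=(1-u)^{1-s}(1-v)^s$. H\"older's
inequality gives $g+k\le1$. Also $g\ge v$, and so
$g+k\ge v+(1-u)^{1-s}(1-v)\ge(1-u)^{1-s}$. This proves (i).

For (ii), apply H\"older's inequality to $g+yk$ and then to the integral:
\begin{align*}
&(g+k)^t-g^t=\int_0^1tk(g+yk)^{t-1}dy\\
&\quad\le\int_0^1\bigl[t(1-u)(u+y(1-u))^{t-1}\bigr]^{1-s}
\bigl[t(1-v)(v+y(1-v))^{t-1}\bigr]^sdy\\
&\quad\le(1-u^t)^{1-s}(1-v^t)^s.
\end{align*}

In (iii) we have $s\alpha x\ge s\alpha^s\ge\ln\alpha$. Hence
$e^{-\psi_s(x)}\le1/\alpha+x^{1-s}\le2x^{1-s}$, and
$s\ln(1/x)\le\sqrt{\ln\alpha}$.\qed
\end{proof}

By (i), $\psi_s(e^\theta)$ decays at least exponentially as $|\theta|\to\infty$,
uniformly in $s$. This justifies the truncations and the uses of dominated
convergence below.

\begin{lemma}\label{sandwich}
For every $\alpha>1$,
$$0<\max_s\int_0^\infty\psi_s(x)\frac{dx}x\ \le\ \cC(\alpha)\ \le\
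\int_0^\infty\max_s\psi_s(x)\frac{dx}x<\infty.$$
Both bounds are $(1+o(1))\pi^2(\alpha-1)^2/48$ as $\alpha\to1$, and
$(1+o(1))(\ln\alpha)^2/2$ as $\alpha\to\infty$.
\end{lemma}
\begin{proof}
For the lower bound take $\cP=h\mathbb Z$ with $h\to0$. For the upper bound,
move the maximum in (\ref{defC}) inside the sum and average $\theta$ over a
period. The case $\alpha\to\infty$ follows by integrating Lemma~\ref{facts}(i)
and~(iii).

As $\alpha\to1$, Taylor expansion gives
$\psi_s(x)/(\alpha-1)^2\to s(1-s)x^2/(2(e^x-1))$, uniformly in $s$. Jensen's
inequality gives $\psi_s\le\kl$, and
$\partial_b^2\kl(a,b)\le1/(e^a-1)$ for $b\ge a$. So the quotient is dominated by
$x^2/(2(e^x-1))$. Now use\footnote{The same constant is the normalized Fisher
information of the disjoint cells of the Flajolet--Martin sketch, computed by
Pettie and Wang~\cite{PW}.} $\int_0^\infty x\,dx/(e^x-1)=\pi^2/6$.\qed
\end{proof}

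\subsubsection{Tools:}
We quote three results. The first two can be found in~\cite{BLM}.

{\it Harris's inequality.} If bounded nonnegative functions $\Phi_i$ of
independent real random variables are all nonincreasing, or all nondecreasing,
then $\E\prod_i\Phi_i\ge\prod_i\E\Phi_i$.

{\it The Efron--Stein inequality.} The variance of a bounded function of
independent variables is at most the sum, over the variables, of the expected
squared change when that variable is resampled.

{\it The variational bound for Poisson processes.} Let $\Pi_v$, $v\in X$, be
independent Poisson processes of intensity $1$ on $[0,\mu]\times[0,B]$. Let
$G_v(r)\in[1,B]$ be predictable, that is, determined by the points of these
processes with first coordinate less than $r$. Let $\tilde Z_v$ be the least $r$
for which $\Pi_v$ has a point $(r,y)$ with $y\le G_v(r)$, and let
$\tilde Z_v=\mu$ if there is none. Let $Z_v$ be independent exponential variables
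of mean $1$, and put $\ell(y)=y\ln y-y+1$. Then every bounded measurable $\Phi$
satisfies
\begin{equation}\label{var}
-\ln\E\,e^{-\Phi((\min\{Z_v,\mu\})_v)}\le
\E\Bigl[\Phi(\tilde Z)+\sum_v\int_0^\mu\ell(G_v(r))\,dr\Bigr].
\end{equation}
This is one direction of the representation of Budhiraja, Dupuis and
Maroulas~\cite[Theorem~2.1]{BDM}, applied to a function of the first arrival
times.

\section{The Lower Bound}
In this section we state the results and prove their lower bounds. All
asymptotics are for $n\to\infty$.

\begin{theorem}\label{TH1}
Fix $\alpha>1$. If $\delta\to0$ and $\ln(1/\delta)\le n^{o(1)}$, then
$$T(n,\alpha,\delta)=(1+o(1))\,\frac{\ln n\,\ln(1/\delta)}{\cC(\alpha)}.$$
\end{theorem}

The convergence $\delta\to0$ may be arbitrarily slow. Hence, for each $\eta>0$,
the formula is correct within a factor $1\pm\eta$ for every small enough constant
$\delta$ and all large $n$.

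\begin{theorem}\label{TH2}
Fix $\alpha>1$ and $\delta\in(0,1)$. If $\zeta\to0$ and
$\ln(1/\zeta)\le n^{o(1)}$, then
$$T^+(n,\alpha,\delta,\zeta)=(1-\delta+o(1))\,
\frac{\ln n\,\ln(1/\zeta)}{\cK(\alpha)}.$$
\end{theorem}

\begin{theorem}\label{TH3}
Let $\alpha\to\infty$ with $\alpha\le n^{o(1)}$. Let $\delta\in(0,1)$ be fixed,
or let $\delta\to0$ with $\ln(1/\delta)\le n^{o(1)}$. Then
$$T(n,\alpha,\delta)=(1-\delta+o(1))\;
W\!\left(\frac{\ln(1/\delta)}{\ln\alpha}\right)\frac{\ln n}{\ln\alpha}.$$
\end{theorem}

The proofs rest on the lemmas of the next three subsections.

\subsection{From Estimation to Two Rates}

\begin{lemma}\label{reduce}
Let $\beta/\alpha>1$ be constant. Let $\nu\in(0,1)$, and suppose that $\beta$ and
$\ln(1/\nu)$ are at most $n^{o(1)}$. There is an interval $J$ of length
$L=(1-o(1))\ln n$ such that, for $\theta\in J$, $\lambda=e^\theta$ and
$k=\sqrt{\alpha\beta}\,\lambda n$,
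\begin{equation}\label{sizes}
\Pr[\alpha|\bI_\lambda|\ge k]\le\nu,\qquad\Pr[|\bI_{\beta\lambda}|<k]\le\nu.
\end{equation}
If $\nu=\delta/\ln n$, then some design with at most $T(n,\alpha,\delta)$ tests
satisfies
\begin{equation}\label{avg}
\frac1L\int_J\Err(e^\theta,\beta e^\theta)\,d\theta\le(1+o(1))\,\delta.
\end{equation}
\end{lemma}
\begin{proof}
Define $J$ by $\ln n\cdot\ln(e/\nu)/n\le e^\theta\le1/(\beta\ln n)$. The two sizes
are binomial with means $(1-o(1))\lambda n$ and $(1-o(1))\beta\lambda n$. By
Chernoff's bound, both probabilities in (\ref{sizes}) are
$e^{-\Omega(\lambda n)}\le\nu$.

Run an optimal algorithm on $\bI_{e^\theta}$. Let $\delta_+(\theta)$ and
$\delta_-(\theta)$ be the probabilities that its output is too large and too
small. Then $\delta_++\delta_-\le\delta$ everywhere. For each seed, the event
$D\ge k$ is a way of deciding between $P_\lambda$ and $P_{\beta\lambda}$. So by
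(\ref{sizes}), the average of $\Err(\lambda,\beta\lambda)$ over the seed is at
most $\delta_+(\theta)+\delta_-(\theta+\ln\beta)+2\nu$. The integral of this
bound over $J$ is at most $\delta(L+\ln\beta)+2\nu L$. Fix a seed that does at
least as well as the average.\qed
\end{proof}

We will often use the following inequality. For every $\Phi\ge0$ and every design
with $m$ tests,
\begin{equation}\label{scale}
\int_J\sum_i\Phi(e^\theta q_i)\,d\theta\le m\int_0^\infty\Phi(x)\frac{dx}x.
\end{equation}

\subsection{Comparison with Disjoint Tests}
Fix $0<\lambda<\mu$. We begin with the cap on the rate of one item. A
{\it demand} is a bounded piecewise continuous function
$\Delta:[0,1)\to[\lambda,\infty)$. Its {\it capped rate} $\rho$ and its
{\it allowance} $A$ are defined by
\begin{equation}\label{ode}
\rho(t)=\min\{\Delta(t),A(t)\},\qquad A(t)=\frac{\mu-\int_0^t\rho}{1-t}.
\end{equation}
This is a differential equation for $\int_0^t\rho$. It is Lipschitz in the
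unknown on compact subintervals of $[0,1)$, so it has a unique solution.

\begin{lemma}\label{cap}
We have $\lambda\le\rho\le\Delta$ and $\int_0^1\rho\le\mu$. Let $f$ be positive,
continuous and nondecreasing on $[0,1]$, with $\int_0^1f=\mu$, and suppose that
$f\le\Delta$ on $[0,\tau)$. Then for every smooth, concave and nondecreasing
$\phi$ on $(0,\infty)$,
$$\int_0^t\phi(\rho)\ge\int_0^t\phi(f)\qquad(0\le t\le\tau).$$
\end{lemma}
\begin{proof}
Since $A'=(A-\rho)/(1-t)\ge0$, the allowance is nondecreasing and $A\ge\mu$. This
gives the first claims.

Let $B(t)=\int_0^t(\rho-f)$ for $t<\tau$. If $B(t)<0$, then
$(1-t)A(t)>\int_t^1f\ge(1-t)f(t)$, and so $\rho(t)\ge f(t)$. Thus $B$ cannot
decrease while it is negative, and therefore $B\ge0$. Next,
$$\phi(\rho)-\phi(f)\ge\phi'(\rho)(\rho-f)\ge\phi'(A)(\rho-f).$$
The first inequality is concavity. For the second, if $\rho\ge f$ we use
$\rho\le A$, and if $\rho<f$ then $\rho=A$. The function $\phi'(A)$ is nonnegative
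and nonincreasing, so integration by parts gives
$$\int_0^t\bigl(\phi(\rho)-\phi(f)\bigr)\ge
\phi'(A(t))B(t)-\int_0^tB\,d\phi'(A)\ge0.$$
The case $t=\tau$ follows by continuity.\qed
\end{proof}

The next lemma holds with equality for disjoint tests.

\begin{lemma}\label{renyi}
For every design and every $s\in[0,1]$,
$$-\ln H_s(\lambda,\mu)\le\sum_i\psi_s(\lambda q_i,\mu q_i).$$
Consequently, the relative entropy of $P_\lambda$ with respect to $P_\mu$ is at
most $\sum_i\kl(\lambda q_i,\mu q_i)$.
\end{lemma}
\begin{proof}
Put $\phi(r)=\lambda^{1-s}r^s$ and $c(r)=(1-s)\lambda+sr-\phi(r)$. On
$[\lambda,\infty)$ we have $\lambda\le\phi(r)\le r$ and $0\le c(r)\le r$. Moreover,
$c$ is nondecreasing there, and $c(\lambda)=0$.

{\it Clocks.} Every item $v$ rings once, at a time $t_v>0$. A {\it rule} $r$
assigns to it a rate $r_v(t)$ that lies between two positive constants and
depends only on the rings before time $t$. Take independent exponential variables
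$Z_v$ of mean $1$, and let $v$ ring when $\int_0^tr_v$ reaches $Z_v$. This is the
standard total hazard construction~\cite{N86}. By the memoryless property,
applied from one ring to the next, the vector $(t_v)_v$ has density
\begin{equation}\label{density}
p_r=\prod_vr_v(t_v)\exp\Bigl(-\int_0^{t_v}r_v\Bigr).
\end{equation}
Let $Y_i=1$ if some item of $Q_i$ rings by time $1$, and $Y_i=0$ otherwise. Under
the constant rule $\lambda$, whose density we denote by $p_\lambda$, the vector
$Y$ has distribution $P_\lambda$.

{\it Plans.} Put $\omega_i=(1-e^{-\mu q_i})/(1-e^{-\lambda q_i})\in[1,\mu/\lambda]$.
Define $\Theta_i$ on $[0,1]$ by
$1-e^{-q_i\Theta_i(t)}=\omega_i(1-e^{-\lambda q_it})$. The plan of test $i$ is
$$f_i(t)=\Theta_i'(t)=\omega_i\lambda\,e^{q_i\Theta_i(t)-\lambda q_it}
=\frac{\lambda}{1-(1-1/\omega_i)e^{\lambda q_it}}.$$
It is nondecreasing, $\lambda\le f_i\le\mu e^{\mu q_i}$, and $\int_0^1f_i=\mu$. Let
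$$\Gamma_i(t)=\int_0^t\phi(f_i),\quad
\tau_i(z)=\max\{t\in[0,1]:\Gamma_i(t)\le z\},\quad
C_i(z)=q_i\int_0^{\tau_i(z)}c(f_i).$$
The function $C_i$ is nondecreasing, is at most $\mu q_i$, and is constant for
$z\ge\mu$. The variable $M_i=\min_{v\in Q_i}Z_v$ is exponential with rate $q_i$.
Therefore
\begin{align}
\E\,e^{-C_i(M_i)}
&=\int_0^1q_i\phi(f_i(t))\,e^{-q_i((1-s)\lambda t+s\Theta_i(t))}dt
+e^{-q_i((1-s)\lambda+s\mu)}\label{one1}\\
&=\omega_i^s(1-e^{-\lambda q_i})+e^{-q_i((1-s)\lambda+s\mu)}
=e^{-\psi_s(\lambda q_i,\mu q_i)}.\label{one2}
\end{align}
In (\ref{one1}) we substitute $M_i=\Gamma_i(t)$ and use
$\phi(r)+c(r)=(1-s)\lambda+sr$. In (\ref{one2}) we use the formula for $f_i$, by
which the integrand is $\omega_i^s\lambda q_ie^{-\lambda q_it}$.

{\it The rules $\rho$ and $\gamma$.} We define $\rho_v$ together with
$\gamma_v=\phi(\rho_v)$. Test $i$ is {\it active} at time $t\le1$ unless some
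$v\in Q_i$ satisfies
$$t_v<t\quad\text{and}\quad\int_0^{t_v}\gamma_v<\Gamma_i(t).$$
An inactive test stays inactive. The demand of item $v$ is
$$\Delta_v(t)=\max\bigl(\{\lambda\}\cup
\{f_i(t):v\in Q_i,\ i\text{ is active at }t\}\bigr).$$
On $[0,1)$, let $\rho_v$ be the capped rate of $\Delta_v$, whether or not $v$ has
already rung. For $t\ge1$, let $\rho_v=\lambda$. The definition proceeds from one
ring to the next and uses only earlier rings, so $\rho$ and $\gamma$ are rules.

Run the clocks under $\rho$. If $v$ rings by time $1$, then
$Z_v\le\int_0^1\rho_v\le\mu$. If no item of $Q_i$ rings by time $1$, then $i$ is
active throughout. Lemma~\ref{cap}, with the identity as the concave function,
then gives $Z_v>\int_0^1\rho_v=\mu$ for all $v\in Q_i$. So $Y$ is the answer
vector on the set $\{v:Z_v\le\mu\}$, and it has distribution $P_\mu$.

Now run the clocks under $\gamma$, so that $Z_v=\int_0^{t_v}\gamma_v$. We claim
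that
\begin{equation}\label{active}
i\text{ is active at time }t\quad\Longleftrightarrow\quad t\le\tau_i(M_i).
\end{equation}
If $\Gamma_i(t)\le M_i$, then $i$ is active by definition. Conversely, let $i$ be
active at $t$, and let $v\in Q_i$. If $t_v<t$, then $Z_v\ge\Gamma_i(t)$ by
definition. If $t_v\ge t$, then $Z_v\ge\int_0^t\gamma_v\ge\Gamma_i(t)$ by
Lemma~\ref{cap}. This proves (\ref{active}).

{\it The comparison.} For $t<1$, $c(\rho_v(t))\le c(\Delta_v(t))$ is at most the
sum of $c(f_i(t))$ over the active tests that contain $v$. For $t\ge1$ we have
$c(\rho_v(t))=0$. Hence, by (\ref{density}) and (\ref{active}),
\begin{equation}\label{FK}
p_\lambda^{1-s}p_\rho^s=p_\gamma\exp\Bigl(-\sum_v\int_0^{t_v}c(\rho_v)\Bigr)
\ge p_\gamma\exp\Bigl(-\sum_iC_i(M_i)\Bigr).
\end{equation}
It follows that
$$H_s(\lambda,\mu)\ge\int p_\lambda^{1-s}p_\rho^s
\ge\E\prod_ie^{-C_i(M_i)}\ge\prod_ie^{-\psi_s(\lambda q_i,\mu q_i)}.$$
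The first step is H\"older's inequality on each event $\{Y=y\}$. The second is
(\ref{FK}). The third is Harris's inequality together with (\ref{one2}).

Finally, $P_\lambda$ and $P_\mu$ have the same support, so both sides of the
inequality of the lemma vanish at $s=0$. Comparing their derivatives there gives
the claim on relative entropy.\qed
\end{proof}

\subsection{The Error Probability}
Combining Lemma~\ref{renyi} with (\ref{CS}) loses a factor $2$ in the exponent.
We now remove this loss, first for bounded designs.

\begin{lemma}\label{bounded}
Suppose that $1<\mu/\lambda\le K$, that $\mu q_i\le K$ for all $i$, and that every
item lies in at most $K$ of the $m$ tests. Then
$$-\ln\Err(\lambda,\mu)\le\max_s\sum_i\psi_s(\lambda q_i,\mu q_i)+O(m^{3/4}),$$
where the implied constant depends only on $K$.
\end{lemma}
\begin{proof}
Delete the items that lie in no test, so that $\mu|X|\le Km$. We keep the
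notation of the last proof and run the clocks under $\gamma$. Regard
$$\Lambda=\ln\frac{p_\rho}{p_\lambda}=\sum_v\Lambda_v,\qquad
\Lambda_v=\ln\frac{\rho_v(t_v)}\lambda-\int_0^{t_v}(\rho_v-\lambda),$$
as a function of $Z=(Z_v)_v$. By (\ref{active}), $\Lambda_v$ depends only on $Z_v$
and on the $M_i$ with $v\in Q_i$. We always have $|\Lambda_v|=O(1)$. If
$Z_v\ge\mu$, then $t_v\ge1$ and $\Lambda_v=-\int_0^1(\rho_v-\lambda)\in[-\mu,0]$.
In particular, $\Lambda$ and the $C_i(M_i)$ depend only on the values
$\min\{Z_v,\mu\}$. Since
$\min\{p_\lambda,p_\rho\}\ge p_\lambda^{1-s}p_\rho^se^{-|\Lambda|}$, inequality
(\ref{FK}) gives
\begin{equation}\label{errFK}
\Err(\lambda,\mu)\ge\int\min\{p_\lambda,p_\rho\}
\ge\E\exp\Bigl(-\sum_iC_i(M_i)-|\Lambda(Z)|\Bigr).
\end{equation}

{\it Step 1: a change of distribution.} Let
$$g_i(r)=\frac{e^{-C_i(r)}}{\E[e^{-C_i(M_i)}\mid M_i>r]}.$$
This function is continuous in $(s,r)$, and $1\le g_i\le e^K$. If the law of $M_i$
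is reweighted in proportion to $e^{-C_i}$, then its hazard rate becomes $q_ig_i$.

Take the Poisson processes $\Pi_v$ of (\ref{var}) with $B=e^K$. Let $\sigma_i$ be
the least $r$ for which some $\Pi_v$, $v\in Q_i$, has a point $(r,y)$ with
$y\le g_i(r)$. Let $\sigma_i=\mu$ if there is none. Then $\sigma_i$ has hazard
rate $q_ig_i$ on $[0,\mu)$. So its law is that of $\min\{M_i,\mu\}$, reweighted in
proportion to $e^{-C_i}$. We compute the relative entropy of the former law with
respect to the latter in two ways, from the hazard rates and from the weight. By
(\ref{one2}), this gives
\begin{equation}\label{entropy}
\E\Bigl[q_i\int_0^{\sigma_i}\ell(g_i)\Bigr]
=\psi_s(\lambda q_i,\mu q_i)-\E\,C_i(\sigma_i).
\end{equation}

Define $\tilde Z$ as in (\ref{var}) from the predictable functions
$$G_v(r)=\max\bigl(\{1\}\cup\{g_i(r):v\in Q_i,\ r\le\sigma_i\}\bigr).$$
Then $\min_{v\in Q_i}\tilde Z_v\le\sigma_i$. Since $\ell\ge0$ and $\ell(1)=0$, we
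also have $\sum_v\int_0^\mu\ell(G_v)\le\sum_iq_i\int_0^{\sigma_i}\ell(g_i)$. Thus
(\ref{errFK}), (\ref{var}) and (\ref{entropy}) yield, for every $s$,
\begin{equation}\label{witness}
-\ln\Err(\lambda,\mu)\le\sum_i\psi_s(\lambda q_i,\mu q_i)+\E|\Lambda(\tilde Z)|.
\end{equation}

{\it Step 2: the variance of $\Lambda(\tilde Z)$ is $O(m^{3/2})$.} Call $v$
{\it marked} if $\Pi_v\ne\emptyset$. This has probability at most $\mu e^K$, and an
unmarked item has $\tilde Z_v=\mu$. Let $N_v$ be one plus the largest number of
marked items in a set $Q_i\setminus\{v\}$. Each of these $m$ numbers is binomial
with mean $O(1)$. Hence $\E N_v^8=O(m)$ and $\E N_v^4=O(\sqrt m)$.

Resample $\Pi_v$. Nothing changes unless $v$ is marked before or after the
resampling. This event has probability $O(\mu)$ and is independent of $N_v$. Only
the $\sigma_i$ with $v\in Q_i$ can change. So $\tilde Z_u$ can change only for
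$u=v$ and for marked items $u$ that share a test with $v$. These are at most
$KN_v$ items, and they lie in at most $K^2N_v$ tests. A term $\Lambda_u$ can change
only if $u$ lies in one of those tests. Within one test, $v$ and the marked items
contribute a change of $O(N_v)$, and the other items contribute at most
$\mu q_i\le K$. So $\Lambda(\tilde Z)$ changes by $O(N_v^2)$. By the Efron--Stein
inequality, the variance is $O(\mu|X|\sqrt m)=O(m^{3/2})$.

{\it Step 3: $\E\Lambda(\tilde Z)=0$ for some $s$.} For $s\in\{0,1\}$ we have
$c\equiv0$ and $g_i\equiv1$, so $\Lambda(\tilde Z)$ is distributed as $\Lambda(Z)$.
For $s=0$ we have $\gamma=\lambda$, and the mean is
$\int p_\lambda\ln(p_\rho/p_\lambda)\le0$. For $s=1$ we have $\gamma=\rho$, and the
mean is $\int p_\rho\ln(p_\rho/p_\lambda)\ge0$. It remains to show that the mean is
continuous at every $s_0\in[0,1]$.

Almost surely, none of the finitely many Poisson points lies on the graph of a
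function $g_i$ for $s=s_0$. Then $\tilde Z$ does not change for $s$ near $s_0$.
Each $\tilde Z_v$ is $\mu$ or the first coordinate of a point of $\Pi_v$, so the law
of $\tilde Z$ is absolutely continuous with respect to that of
$(\min\{Z_v,\mu\})_v$. By bounded convergence, it is enough to show that, for
almost every fixed $Z$, each $\Lambda_v$ is continuous in $s$ at $s_0$.

The plans do not depend on $s$, and the times $\tau_i(M_i)$ are continuous in $s$.
So by (\ref{active}), $\Delta_v$ varies continuously in $L^1$. By Gronwall's
inequality for (\ref{ode}), its allowance varies continuously, uniformly on
compact subintervals of $[0,1)$. Hence $\rho_v$ varies continuously in $L^1$, and
both $t_v$ and the integral in $\Lambda_v$ are continuous. The value $\rho_v(t_v)$
is continuous if $t_v>1$. It is also continuous if $t_v<1$ and the set
$\{i:v\in Q_i,\ t_v\le\tau_i(M_i)\}$ is constant near $s_0$.

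Suppose that $t_v<1$ and $v\in Q_i$. If $M_i=Z_v$, then $t_v\le\tau_i(M_i)$ for all
$s$ near $s_0$, by Lemma~\ref{cap}. So a discontinuity requires $t_v=1$, or
$t_v=\tau_i(M_i)$ for some $i$ with $M_i<Z_v$. Fix $s=s_0$ and all $Z_u$ with
$u\ne v$. The run before time $t_v$ does not depend on $Z_v$, so $t_v$ is strictly
increasing in $Z_v$. On the other hand, $\tau_i(M_i)$ is constant while $M_i<Z_v$.
Thus each coincidence occurs for at most one value of $Z_v$, and it has
probability zero.

For the $s$ given by Step~3, Step~2 gives $\E|\Lambda(\tilde Z)|=O(m^{3/4})$. The
lemma follows from (\ref{witness}).\qed
\end{proof}

\begin{lemma}\label{general}
For all $\alpha>1$ and $\eta>0$ there are constants $\beta>\alpha$ and $B$, and a
function $\varepsilon\ge0$ with $\int_0^\infty\varepsilon(x)\,dx/x\le\eta$, such
that for every design and every $\lambda>0$,
$$-\ln\Err(\lambda,\beta\lambda)\le\max_s\sum_i\psi_s(x_i)+\sum_i\varepsilon(x_i)+B,
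\qquad x_i=\lambda q_i.$$
\end{lemma}
\begin{proof}
We use two elementary properties of $\sum\min\{P,P'\}$. It does not decrease when
the same map is applied to both distributions. For mixtures it satisfies
\begin{equation}\label{mix}
\sum\min\Bigl\{\sum_j\pi_jP_j,\sum_j\pi_j'P_j'\Bigr\}
\ge\sum_j\min\{\pi_j,\pi_j'\}\sum\min\{P_j,P_j'\}.
\end{equation}
All integrals in this proof are with respect to $dx/x$. Write
$\bar\psi_s(x)=\psi_s((1-\xi)x,\alpha x)$. Choose $\xi\in(0,1/2]$, and then $K\ge1$,
so that each of
$$\varepsilon_1(x)=\max_s|\bar\psi_s(x)-\psi_s(x)|,\qquad
\varepsilon_2(x)=-\ln(1-e^{-\xi x})\,{\bf 1}[x>K]$$
has integral at most $\eta/3$. Put $\beta=\alpha+\xi$. The function
$\bar\psi_s(x)$ is smooth on $[0,1]\times[0,K]$, because
$(1-e^{-\alpha x})/(1-e^{-(1-\xi)x})$ is smooth and positive up to $x=0$. Let $K'$
bound its Lipschitz constant in $x$. Let $N\ge\alpha$ be an integer to be chosen.
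Call test $i$ {\it large} if $x_i>K$, {\it small} if $x_i<N^{-2}$, and {\it medium}
otherwise. Let $m'$ be the number of medium tests.

{\it Large tests.} In both cases the defective set is the union of a set $\bI'$ of
rate $\xi\lambda$ and an independent set $\bI''$. The rate of $\bI''$ is
$\lambda_0=(1-\xi)\lambda$ or $\lambda_1=\alpha\lambda$. By Harris's inequality,
$\bI'$ meets all the large tests with probability at least
$\exp(-\sum_i\varepsilon_2(x_i))$. Let $\cQ'$ consist of the small and medium
tests. For each value of $\bI'$ that meets all the large tests, the answer vector
is a function of the answers of $\cQ'$ on $\bI''$. By (\ref{mix}),
\begin{equation}\label{large}
-\ln\Err_\cQ(\lambda,\beta\lambda)\le
\sum_i\varepsilon_2(x_i)-\ln\Err_{\cQ'}(\lambda_0,\lambda_1).
\end{equation}

{\it Small tests and crowded items.} Let $S$ be the set of items that lie in a small
test or in more than $N^2$ medium tests. Then
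\begin{equation}\label{mass}
\lambda|S|\le\sum_{i\text{ small}}x_i+N^{-2}\sum_{i\text{ medium}}x_i.
\end{equation}
For $U\subseteq S$, let $\cQ_U$ consist of the sets $Q_i\setminus S$, where $i$ is
medium and $Q_i\cap U=\emptyset$. Given $\bI''\cap S=U$, the answers of $\cQ'$ are a
function of the answers of $\cQ_U$.

Let $\bU=\bI_{N\lambda}\cap S$. Both $\lambda_0$ and $\lambda_1$ lie in
$[\lambda/2,N\lambda]$, and $(1-e^{-y})/y$ is decreasing. So in both cases
$\Pr[\bI''\cap S=U]\ge(2N)^{-|U|}\Pr[\bU=U]$. Also $\E|\bU|\le N\lambda|S|$. By
(\ref{mix}) and Jensen's inequality,
\begin{equation}\label{plant}
-\ln\Err_{\cQ'}(\lambda_0,\lambda_1)\le
N\ln(2N)\,\lambda|S|+\E\bigl[-\ln\Err_{\cQ_{\bU}}(\lambda_0,\lambda_1)\bigr].
\end{equation}

Lemma~\ref{bounded} applies to every $\cQ_U$, with the constant
$\max\{2\alpha K,N^2\}$. Its error term is at most $m'/N+B$ for some constant $B$.
Put $z_i=\lambda|Q_i\cap S|$. Removing $S$ from a medium test changes its term
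$\bar\psi_s$ by at most $K'z_i$, for all $s$ at once. The test appears in
$\cQ_{\bU}$ with probability at most $e^{-Nz_i}$, and $z_ie^{-Nz_i}\le1/N$. Hence
\begin{equation}\label{medium}
\E\bigl[-\ln\Err_{\cQ_{\bU}}(\lambda_0,\lambda_1)\bigr]\le
\max_s\sum_i\bar\psi_s(x_i)+\frac{(K'+1)m'}N+B.
\end{equation}

Inequalities (\ref{large})--(\ref{medium}) give the required bound with
$\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$, where
$$\varepsilon_3(x)=N\ln(2N)\,x\,{\bf 1}[x<N^{-2}]
+\frac{x\ln(2N)+K'+1}N\,{\bf 1}[N^{-2}\le x\le K].$$
The integral of $\varepsilon_3$ is at most
$\bigl((K+1)\ln(2N)+(K'+1)\ln(KN^2)\bigr)/N$. Choose $N$ so that this is at most
$\eta/3$.\qed
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[of the lower bound in Theorem~\ref{TH1}]
Let $z=\ln(1/\delta)$ and fix a small $\eta>0$. The constants in $O(\cdot)$ below
depend only on $\alpha$. Apply Lemma~\ref{general} with $\eta^3$ in place of
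$\eta$. For the resulting $\beta$, take a design with $m\le T(n,\alpha,\delta)$ tests
that satisfies (\ref{avg}). We may assume that $m\le Lz/\cC(\alpha)$, since otherwise
we are done. Put $C(\theta)=\max_s\sum_i\psi_s(e^\theta q_i)$.

Call $\theta\in J$ {\it good} if
$$\Err(e^\theta,\beta e^\theta)\le2\delta/\eta^2\quad\text{and}\quad
\sum_i\varepsilon(e^\theta q_i)\le\eta z/\cC(\alpha).$$
By (\ref{avg}), (\ref{scale}) and Markov's inequality, the other points of $J$ have
measure at most $2\eta^2L$. Since $z\to\infty$, Lemma~\ref{general} gives
$C(\theta)\ge(1-O(\eta))z$ at all good points when $n$ is large.

We now build a profile that works at every point. Cut $J$ into consecutive cells
of length $\eta$, the last one possibly shorter. Call a cell {\it safe} if the next
cell contains a good point. At most $2\eta L+2$ cells are unsafe. If $\theta$ lies
in a safe cell, then there is a good $\theta'\in[\theta,\theta+2\eta]$, and
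Lemma~\ref{facts}(ii) gives
$C(\theta)\ge e^{-2\eta}C(\theta')\ge(1-O(\eta))z$.

Let $c_0=\min_{1\le x\le e}\psi_{1/2}(x)>0$. Start with the multiset
$\{\ln q_i\}$. For every unsafe cell, with left endpoint $\theta_0$, add
$\lceil z/c_0\rceil$ copies of $-\theta_0$. These copies alone make
$\Psi_{1/2}\ge z$ on that cell. Let $\cP$ consist of all translates of the
resulting multiset by multiples of $L$. All terms are nonnegative, so
$\max_s\Psi_s^\cP(\theta)\ge(1-O(\eta))z$ on $J$, and by periodicity everywhere.
Also $\mathrm{den}(\cP)\le m/L+O(\eta z)$. By (\ref{defC}),
$$(1-O(\eta))z\le\cC(\alpha)\bigl(m/L+O(\eta z)\bigr).$$
Since $L=(1-o(1))\ln n$ and $\eta$ is arbitrary, the bound follows.\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{TH2}]
Take an algorithm that makes $m$ tests. Fix $\beta>\alpha$ and use (\ref{sizes})
with $\nu=\zeta$. For $\theta\in J$, the event $D<k$ has probability at least
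$1-\delta-\zeta$ on $\bI_\lambda$ and at most $2\zeta$ on $\bI_{\beta\lambda}$. By the
data processing inequality, the relative entropy of the first law of the pair
(seed, answers) with respect to the second is at least
$$(1-\delta-\zeta)\ln\frac1{2\zeta}-\ln2.$$
The seed has the same law in both cases. So by Lemma~\ref{renyi}, this relative
entropy is at most the average over the seed of $\sum_i\kl(x_i,\beta x_i)$.
Integrating over $J$ and using (\ref{scale}), we get
$m\,\cK(\beta)\ge(1-\delta-o(1))L\ln(1/\zeta)$. Now let $\beta\downarrow\alpha$; the
function $\cK$ is continuous by (\ref{defK}).\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{TH3}]
Let $a=\ln\alpha$, $\kappa=\ln(1/\delta)/a$ and $\beta=2\alpha$. Take a design with
$m\le T(n,\alpha,\delta)$ tests that satisfies (\ref{avg}). The coupling
$\bI_\lambda\subseteq\bI_{\beta\lambda}$, used as in~\cite{BH,BCHHO}, gives
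$1-\Err\le\sum_i(e^{-x_i}-e^{-\beta x_i})$. By (\ref{scale}),
$m\ln\beta\ge(1-\delta-o(1))L$. Since $W(0)=1$, this settles the case $\kappa\to0$,
which includes fixed $\delta$.

Passing to subsequences, we may now assume that $\kappa$ is bounded away from $0$.
Then $\delta\to0$. Fix $\eta>0$ so small that $w=(1-\eta)W(\kappa)\ge1$. Suppose,
for a contradiction, that $m\le(1-\eta)wL/a$ for infinitely many $n$.

By Lemma~\ref{facts}(i),
$$2\psi_{1/2}(x,\beta x)\le\ln(1/x)\,{\bf 1}[1/\alpha\le x\le1]+\varepsilon_0(x),$$
where $\varepsilon_0(x)$ equals $4\alpha x$ for $x<1/\alpha$, $x$ for
$1/\alpha\le x\le1$, and $2e^{-x}$ for $x>1$. Note that
$\int_0^\infty\varepsilon_0(x)\,dx/x\le6$. Put $y_i=-\ln(\alpha q_i)$. By (\ref{CS})
and Lemma~\ref{renyi},
\begin{equation}\label{saw}
-\ln\bigl(2\Err(e^\theta,\beta e^\theta)\bigr)\le
\sum_{i:\,y_i\le\theta}\bigl(a-(\theta-y_i)\bigr)_++\sum_i\varepsilon_0(e^\theta q_i).
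\end{equation}

Call $\theta$ {\it sparse} if, for every $j\ge1$, the interval
$(\theta-ja/w,\theta]$ contains fewer than $j$ of the points $y_i$. For sparse
$\theta$, the first sum in (\ref{saw}) is at most $aF(w)$. We bound the measure of
the other points by the classical rising sun argument. Let jobs of length $a/w$
arrive at a single server at the times $y_i$. If $\theta$ is not sparse, then the
server is busy at time $\theta$. Its total busy time is $ma/w\le(1-\eta)L$. So the
sparse points of $J$ have measure at least $\eta L$.

By (\ref{scale}) and Markov's inequality, the second sum in (\ref{saw}) exceeds
$12w/(\eta a)$ on a subset of $J$ of measure at most $\eta L/2$. Hence (\ref{avg})
gives
$$2\delta\ge\frac\eta4\exp\Bigl(-aF(w)-\frac{12w}{\eta a}\Bigr),$$
that is, $\kappa\le F(w)+o(w)$. But $\kappa=F(W(\kappa))\ge F(w)+\eta w/4$ by
(\ref{growth}). This is a contradiction, and $\eta$ can be arbitrarily small.\qed
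\end{proof}

Lemma~\ref{renyi} also gives an explicit constant in the original setting
of~\cite{B23}, where both parameters are fixed.

\begin{corollary}\label{cor}
For all fixed $\alpha>1$ and $\delta\in(0,1)$,
$$T(n,\alpha,\delta)\ge(1-o(1))\,\frac{\ln n}{2\,\cC(\alpha)}\,
\ln\frac1{\delta(2-\delta)}.$$
\end{corollary}
\begin{proof}
Fix $\beta>\alpha$ and take the design of (\ref{avg}). Let
$V=\sum_i\psi_{1/2}(x_i,\beta x_i)$. By (\ref{CS}) and Lemma~\ref{renyi},
$e^{-2V}\le\Err\,(2-\Err)$. Average over $J$ and apply Jensen's inequality to both
sides. With (\ref{avg}) and (\ref{scale}), this gives
$$\exp\Bigl(-\frac{2m}L\int_0^\infty\psi_{1/2}(x,\beta x)\frac{dx}x\Bigr)
\le\delta(2-\delta)+o(1).$$
Let $\beta\downarrow\alpha$ and use Lemma~\ref{sandwich}.\qed
\end{proof}

\section{The Upper Bound}
One algorithm matches all three lower bounds. Its tests choose their items
independently, as in~\cite{DMb,B19}. Its output is found by inverting a
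likelihood ratio test between two values at ratio $\alpha$, as in Huber's
construction of confidence limits~\cite{H68}. The parameters are a finite multiset
$\cU$ of real numbers and a threshold $z\ge0$.

\begin{enumerate}
\item Make the test $X$. For every $p\in\cU$, make a test that contains each item
independently with probability $1-\exp(-e^p)$, and let $y_p$ be its answer.
\item If the answer to $X$ is $0$, return $0$.
\item For real $k>0$, let
$\cL(k)=\sum_{p\in\cU}\bigl(y_p\ln(1-e^{-ke^p})-(1-y_p)ke^p\bigr)$.
\item Return the largest $D\in[n]$ with $\cL(D)-\cL(D/\alpha)\ge-z$. If there is
none, return $1$.
\end{enumerate}

\begin{lemma}\label{alg}
If $|I|=d\ge1$, then for every $s\in[0,1]$,
$$\Pr[D<d]\le e^{-(1-s)z-\Psi_s^\cU(\ln(d/\alpha))},\qquad
\Pr[D>\alpha d]\le e^{sz-\Psi_s^\cU(\ln d)}.$$
\end{lemma}
\begin{proof}
The answers $y_p$ are independent, and $\Pr[y_p=0]=e^{-de^p}$. The function $\cL$ is
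concave in $\ln k$, because $x/(e^x-1)$ is decreasing. Hence
$\cL(k)-\cL(k/\alpha)$ is nonincreasing in $k$. So $D<d$ implies
$\cL(d/\alpha)-\cL(d)>z$, and $D>\alpha d$ implies $\cL(\alpha d)-\cL(d)\ge-z$. By
independence,
$$\E\,e^{(1-s)(\cL(d/\alpha)-\cL(d))}=e^{-\Psi_s^\cU(\ln(d/\alpha))},\qquad
\E\,e^{s(\cL(\alpha d)-\cL(d))}=e^{-\Psi_s^\cU(\ln d)}.$$
Markov's inequality completes the proof.\qed
\end{proof}

When $\delta$ is fixed, the algorithm can ignore some scales. Let $0<\eta<\delta$, and
let $\cU$ consist of the points of $h\mathbb Z$ in an interval of length
$(1+o(1))\ln n$, where $h=o(\ln n)$. To {\it trim} $\cU$, join the ends of the
interval to form a circle, and keep only the points in a uniformly random arc of
relative length $1-\delta+\eta$. At most $(1-\delta+\eta+o(1))(\ln n)/h$ points
remain. A given subinterval of length $o(\ln n)$ is kept entirely with probability
at least $1-\delta+\eta-o(1)$.

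\begin{proof}[of the upper bound in Theorem~\ref{TH1}]
Fix $\eta\in(0,1)$. By (\ref{defC}) and Lemma~\ref{facts}(i), there are a profile $\cP$
and a constant $R$ such that, for all $\theta$,
$$\max_s\sum_{p\in\cP,\ |\theta+p|\le R}\psi_s(e^{\theta+p})
\ge c_1:=(1-\eta)\,\cC(\alpha)\,\mathrm{den}(\cP).$$
Let $\cU$ consist of $\lceil\ln(2/\delta)/c_1\rceil$ copies of
$\cP\cap[-\ln n-R,\ln\alpha+R]$, and let $z=0$. By Lemma~\ref{alg}, each of the two
errors has probability at most $\delta/2$. The number of tests is
$(1+o(1))\ln n\ln(1/\delta)/((1-\eta)\cC(\alpha))$.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{TH2}]
Fix a small $\eta>0$. Since $\psi_s(x)/s\to\kl(x,\alpha x)$ as $s\downarrow0$, Fatou's
lemma gives constants $s>0$ and $R$ with
$\int_{-R}^R\psi_s(e^\theta)\,d\theta>(1-\eta)s\,\cK(\alpha)$. Put $z=\ln(1/\zeta)$ and
$h=(1-2\eta)\cK(\alpha)/z$. Let $\cU$ be obtained by trimming
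$h\mathbb Z\cap[-\ln n-R,R]$.

For every arc, the first bound of Lemma~\ref{alg}, with $0$ in place of $s$, gives
$\Pr[D<d]\le\zeta$. Suppose that all the points within distance $R$ of $-\ln d$ are
kept. Since $h\to0$, convergence of Riemann sums gives
$\Psi_s^\cU(\ln d)\ge(1-\eta)s\,\cK(\alpha)/h\ge(1+\eta)sz$ for large $n$. Then
$\Pr[D>\alpha d]\le e^{-\eta sz}=o(1)$. The total failure probability is therefore at
most $\delta-\eta+o(1)$. The number of tests is at most
$(1-\delta+\eta+o(1))(\ln n)/h$.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{TH3}]
Let $a=\ln\alpha$ and $\kappa=\ln(1/\delta)/a$. Fix a small $\eta>0$, and put
$w=(1+\eta)W(\kappa)$ and $h=a/w$. Take $\cU=h\mathbb Z\cap[-\ln n-a,a]$, $z=0$ and
$s=1/\sqrt a$.

Let $\theta\in[-a,\ln n]$. List the numbers $x=e^{\theta+p}\ge\alpha^{s-1}$,
$p\in h\mathbb Z$, in increasing order. The $j$th one satisfies
$\ln(1/x)\ge a(1-j/w)-\sqrt a$. If it is at most $1$, then $p\in\cU$, and by
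Lemma~\ref{facts}(iii) it contributes at least $a(1-j/w)-2\sqrt a-1$ to
$\Psi_s^\cU(\theta)$. Otherwise this last quantity is negative. Summing over $j\le w$
and using (\ref{growth}), we get
$$\Psi_s^\cU(\theta)\ge aF(w)-w(2\sqrt a+1)\ge\ln(1/\delta)+\Omega(a).$$
By Lemma~\ref{alg}, the failure probability is $o(\delta)$. The number of tests is
$(1+o(1))(\ln n)/h$, which settles the case $\delta\to0$.

For a given $d$, this calculation uses only the points within distance $a=o(\ln n)$
of $-\ln d$. So for fixed $\delta$ we may trim $\cU$, which gives the factor
$1-\delta+\eta$.\qed
\end{proof}

\section{Conclusion}
We have determined the leading constant in the number of non-adaptive tests needed
to estimate the number of defective items with high confidence, for every constant
factor $\alpha$. We have also found it in closed form for large $\alpha$, and for
estimates that must rarely be too small. In each case, tests that choose their
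items independently are asymptotically optimal. The main tool is the capped rate
of Lemma~\ref{cap}, which lets one item serve all the tests that contain it.

Two problems remain open. The first is whether evenly spaced profiles attain the
supremum in (\ref{defC}) in the limit of zero spacing, so that $\cC(\alpha)$ equals
the lower bound in Lemma~\ref{sandwich}. The second is to find the exact leading
constant of $T(n,\alpha,\delta)$ when $\alpha$ and $\delta$ are both fixed.

\end{document}
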